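# Constructive Shattering versus the Statistical Capacity of Learning Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

We relate the ability of a learning rule to store random labels to its ability to store arbitrary ones. Suppose that a rule, for any class of networks, stores $n$ randomly labelled random inputs without error with probability at least $\frac12$. We show that polynomially many calls to this rule then suffice to store, without error, *any* labelling of $\Omega(n/\ln^3 n)$ inputs. This holds for 99% of the input sets drawn from the same distribution, and the labels may be chosen with full knowledge of the inputs and the rule. The reduction needs only to call the rule, evaluate its networks and draw fresh samples. Thus the lower bound on the VC-dimension given by the zero-error statistical capacity can be made algorithmic, at a polylogarithmic cost.

We also treat rules with training error $\epsilon$. For these, any labelling of $m$ typical inputs can be stored with error rate $O(\sqrt\epsilon+m/n+1/m)$, again with polynomially many calls.

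## 1 Introduction

The memorizing power of a network can be measured on random labels or on all labels. The first measure is the statistical capacity, and the second is the VC-dimension. Ji and Psaltis (1991) showed that, at a fixed error tolerance, the first is at most a constant times the second. They proposed to bound the VC-dimension by designing a rule that constructs weights from random samples, and then evaluating its capacity.

This method starts from an algorithm, but ends with an existence statement. It shows that every labelling of some set has a network, and gives no way to find one. A rule that succeeds on random labels may fail on exponentially many labellings, including those of interest. The question is whether an efficient rule for random labels always yields an efficient rule for all labels, within the same class of networks.

We show that it does. If a rule stores $n$ random samples without error with probability at least $\frac12$, then a polynomial-time reduction stores every labelling of $m$ random inputs without error, provided that

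$$n\ \ge\ C\eta^{-2}\,m\ln^3 m. \tag{1}$$

Here $\eta$ bounds the probability of an exceptional set of inputs. Throughout, $C$ denotes a sufficiently large absolute constant. Nothing is assumed about the architecture, the weight values or the workings of the rule.

Two benchmarks place this result. The obvious reduction pads the given samples to length $n$ and calls the rule. It can need exponentially many calls in $m^2/n$, so it stops near $m=\sqrt n$. With unlimited computation, Pajor's form of the Sauer–Shelah lemma (Pajor, 1985) gives $m\approx n/2$. Relation (1) comes within a polylogarithmic factor of the latter. If a small fraction of errors is allowed, we come within a constant factor.

## 2 A Relationship Between Random and Arbitrary Labels

### 2.1 Definitions

A *sample* is a pair $z=(x,y)$ with $y=\pm1$. Let $\nu$ be a distribution on samples. A *fresh* sample is an independent draw from $\nu$. The main case is that of *random labels*, where $x$ has some distribution $D$ and $y$ is an independent fair sign. All maps are assumed measurable.

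A *learning rule* is a possibly randomized map from lists of $n$ samples to networks in a given class. It *has $\epsilon$-capacity $n$* if, on $n$ fresh samples, its training error rate is at most $\epsilon$ with probability at least $\frac12$.

A *reduction* is a randomized algorithm that may draw a fresh sample, call the rule, or evaluate a returned network, each in one step. Its output must be a network returned by the rule. Our reductions know only the numerical parameters in the theorems. They run in ordinary polynomial time whenever these three operations do.

### 2.2 Storage Without Error

**Theorem 1** *There is a reduction with the following property. Let a rule have $0$-capacity $n$ for random labels on inputs from $D$. Let $m\ge2$ and $0<\eta<1$ satisfy (1). With probability at least $1-\eta$ over independent $x_1,\dots,x_m\sim D$, for every $y\in\{\pm1\}^m$ the reduction finds a network that assigns $y_i$ to each $x_i$, in an expected $n^{O(1)}$ steps.*

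We prove a more general statement. Call a random list $(z_1,\dots,z_m)$ *$\rho$-smooth* if, for every $k$ and all distinct $i_1,\dots,i_k$, the law of $(z_{i_1},\dots,z_{i_k})$ has density at most $\rho^k$ with respect to $\nu^k$.

**Theorem 2** *There is a reduction with the following property. Let a rule have $0$-capacity $n$ for a distribution $\nu$. Let $\rho\ge1$, $m\ge2$, $0<\eta<1$ and*

$$n\ \ge\ C\eta^{-2}\rho\, m\ln^3(4\rho m). \tag{2}$$

*Then there is a set $\mathcal G$ of lists of $m$ samples such that*

*(i) every $\rho$-smooth list lies in $\mathcal G$ with probability at least $1-\eta$;*

*(ii) the reduction stores every list in $\mathcal G$ without error, in an expected $n^{O(1)}$ steps.*

*Proof of Theorem 1 from Theorem 2.* Given the inputs, choose the first labelling that puts the list outside $\mathcal G$, or a fixed labelling if there is none. For an event $B$ concerning $k$ of the samples, a union bound over their $2^k$ labellings gives $\Pr(B)\le2^k\nu^k(B)$. So the list is $2$-smooth. By (i), a labelling outside $\mathcal G$ exists with probability at most $\eta$. ∎

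The same argument applies to rules designed for noisy two-class distributions. If both labels have conditional probability at least $\beta$ at every input, take $\rho=1/\beta$.

### 2.3 Storage With an Error Tolerance

**Theorem 3** *There is a reduction with the following property. Let a rule have $\epsilon$-capacity $n$ for random labels on inputs from $D$, and let $m\le n$ and $0<\eta<1$. With probability at least $1-\eta$ over $m$ independent inputs from $D$, for every labelling the reduction finds a network with at most*

$$C\left(\sqrt\epsilon\, m+\frac{m^2}{n}+\ln\frac2\eta\right) \tag{3}$$

*errors, in an expected $n^{O(1)}$ steps.*

Roughly speaking, a small constant fraction of the capacity is available for arbitrary labels at a small error rate.

### 2.4 Limits of the Relationship

Three examples explain the form of these statements. In the first two, $D$ is uniform on $100n^2$ points and all classifiers are allowed.

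1) *Padding is not enough.* Choose a random sign function $\phi$. Let the rule store its list, unless two inputs coincide or $\sum y\,\phi(x)>2\sqrt n$, in which case it returns the constant $+1$. This rule has $0$-capacity $n$.

Take $y_i=\phi(x_i)$ and $m\ge4\sqrt n$, and suppose that every call includes all $m$ samples. Consider the calls that would be made if every answer were the constant network. They are independent of $\phi$ outside the given inputs. By Hoeffding's inequality, the rule stores each with probability at most $e^{-m^2/(8n)}$.

2) *Theorem 1 needs $\epsilon=0$.* Let the rule mislabel each distinct input in its list independently with probability $\epsilon/3$, and take independent fair values elsewhere. It has $\epsilon$-capacity $n$. Yet each returned network fits given labels on $m$ distinct inputs with probability at most $(1-\epsilon/3)^m$.

3) *Theorem 2 needs one logarithm.* Let $D$ be uniform on $[0,1)$, divided into $m$ equal cells. Allow the classifiers that equal $-1$ on at least one whole cell. Distinct inputs can be stored exactly when some cell has no positive sample.

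For random labels and $n\le m\ln m$, the expected number of such cells is at least $1$. By negative association, one exists with probability at least $1-1/e$. But one uniform positive sample from each cell, in random order, is a $2e$-smooth list that no network stores.

## 3 Construction of the Reductions

### 3.1 A Constructive Methodology

For a list $A$ of at most $n$ samples, append fresh samples up to length $n$ and call the rule. Let $V(A)$ be the probability that its training error rate is at most $\epsilon$. Writing $Az$ for $A$ followed by $z$, we have

$$V(\emptyset)\ge\tfrac12,\qquad \int V(Az)\,d\nu(z)=V(A)\quad(|A|<n). \tag{4}$$

We seek a list $A$ that contains the given samples and has $V(A)\ge\frac15$.

Fix positive integers $d,N$ with $102\,dN\le n$, and put

$$\theta=\frac1{4d},\qquad \gamma=\frac1{80\,dN}\ge\frac1n .$$

An *estimate* of $V(A)$ is the average of $n^4$ trials. It is within $\gamma/2$ of $V(A)$ except with probability $2e^{-n^2/2}$. In the analysis we move every estimate to the nearest point within $\gamma/2$ of the truth. Each attempt of a reduction will be cut off after $n^{O(1)}$ steps, or if a list exceeds length $n$. This convention therefore changes its success probability by less than $\frac1{20}$, since $C$ can be chosen to make $n$ large in all nontrivial cases.

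A *state* is a list $A$ with a stored estimate $v$ of $V(A)$. A *string* is a sequence $U=(u_1,\dots,u_N)$ of samples. To *scan* $U$ from a state, do the following for $p=1,\dots,N$.

1) *Climb.* Draw $n^2$ fresh samples $z$ and estimate $V(Az)$ for each. If some estimate is at least $v+\gamma$, append that sample, adopt its estimate, and repeat this step.

2) *Append* $u_p$ and obtain a new estimate $v'$. Record the loss $\ell_p=(v-v')_+$, and set $v=v'$.

3) *Check.* If $\ell_1+\dots+\ell_p\ge\theta$, stop and *blame* one position $q\le p$, chosen with probability proportional to $\ell_q$.

The scan *succeeds* if it blames nothing. We only scan from states obtained from the empty list by at most $d-1$ successful scans.

**Lemma 1** *All lists have length at most $101\,dN<n$. After $d$ successful scans, $V(A)\ge\frac15$.*

*Proof.* Before any climbing step the accumulated loss is less than $d\theta=\frac14$. Since $0\le v\le1$, climbing appends at most $\frac{5}{4\gamma}=100\,dN$ samples. The strings supply at most $dN$ more. After $d$ successful scans, $V(A)\ge\frac12-\frac14-\gamma\ge\frac15$. ∎

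### 3.2 Bounds for Fresh and Hidden Samples

The first bound says that fresh samples are seldom blamed, even when they are reused in many scans.

**Lemma 2** *Attach to each position a stack of independent fresh samples. Consider $k$ scans with fixed initial states and independent internal randomness. At each position, each scan reads either a fixed sample or a specified entry of that position's stack. Suppose that scan $s$ reads a stack entry at position $p_s$, and that these $k$ entries are distinct. Then*

$$\Pr(\text{scan } s \text{ blames } p_s\text{ for every }s)\le(4N)^{-k}.$$

*Proof.* Call $A$ *steep* if $\nu\{z:V(Az)>V(A)+2\gamma\}>\gamma$. Any such $z$ passes the test in step 1. So the climb at a given position halts at a steep list with probability at most $n(1-\gamma)^{n^2}\le\gamma$.

If $A$ is not steep, (4) gives

$$\int (V(A)-V(Az))_+\,d\nu=\int (V(Az)-V(A))_+\,d\nu\le3\gamma .$$

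Estimation adds at most $\gamma$ to a loss. Hence, for any $u_1,\dots,u_{p-1}$, a fresh $u_p$ has expected loss at most $5\gamma$. Here the loss is zero if position $p$ is not reached.

Let $b_p(u_1,\dots,u_p)=\mathbb E[\ell_p]/\theta$, with the expectation over the scan's randomness. Given the whole string, $p$ is blamed with probability at most $b_p$. Moreover,

$$\int b_p\,d\nu(u_p)\le\frac{5\gamma}\theta=\frac1{4N}.$$

Given the stacks, the probability in the lemma is at most a product of $k$ such functions. Integrate over the $k$ specified entries in decreasing order of position. At its turn, each entry occurs in only one remaining factor, which integrates to at most $1/(4N)$. ∎

To *hide* a set of samples in a string, place them by a uniformly random injection into the $N$ positions. Fill the other positions with fresh samples. The second bound says that few of the hidden samples can be located.

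**Lemma 3** *Let $(z_1,\dots,z_m)$ be $\rho$-smooth, let $N\ge2m$, and put $\mu=2\rho m/N$. Let $R$ be a set of at most $r$ indices, depending arbitrarily on the list. Hide the samples indexed by $R$ in a string $U$, and let $I$ be their set of positions.*

*Let $E$ be the samples at a fixed sequence of $g\ge0$ distinct indices. Let $\mathcal T$ be a family of $j$-element sets of positions, determined by $U$, $E$ and independent randomness. Let $Q$ be the mean of $|\mathcal T|$ when $(U,E)$ is instead drawn from $\nu^{N+g}$. Then*

$$\Pr\big(R\text{ avoids the }g\text{ indices, and }T\subseteq I\text{ for some }T\in\mathcal T\big)\le\left(Q\,\rho^{g}\binom rj\mu^je^{\mu r}\right)^{1/2}. \tag{5}$$

*Proof.* Consider the samples of $R$ in random order, together with $E$. Restrict their law to the event that $|R|=a$ and $R$ avoids the $g$ indices. Let $f_a$ be its density with respect to $\nu^{a+g}$. On this event with $I=J$, the pair $(U,E)$ has density

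$$w_J=f_{|J|}(U_J,E)\Big/\binom N{|J|}.$$

Put $L_T=\sum_{J\supseteq T}w_J$. The probability in (5) is at most the integral of $\sum_{T\in\mathcal T}L_T$ over $\nu^{N+g}$ and the independent randomness. By the Cauchy–Schwarz inequality, it is at most $\sqrt{Q\Sigma}$, where

$$\Sigma=\sum_{|T|=j}\int L_T^2=\sum_{J,J'}\binom{|J\cap J'|}{j}\int w_Jw_{J'} .$$

Let $f_{a,i}$ be the marginal of $f_a$ on its first $i$ samples and $E$. Write $(a)_i=a(a-1)\cdots(a-i+1)$. Among pairs of sets of sizes $a$ and $a'$, the fraction with overlap $i$ is at most $\binom ai(a')_i/(N)_i$. Therefore

$$\Sigma\le\sum_{i\le m}\binom ij\binom ri\frac1{(N)_i}\int\Big(\sum_a f_{a,i}\Big)\Big(\sum_{a'}(a')_i\,f_{a',i}\Big).$$

The first bracket integrates to at most $1$. The second is the density of the expected counting measure of ordered $i$-tuples from $R$, taken jointly with $E$. There are at most $m^i$ possible tuples of indices, so smoothness bounds it by $m^i\rho^{i+g}$. Since $(N)_i\ge(N/2)^i$,

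$$\Sigma\le\rho^g\sum_i\binom ri\binom ij\mu^i\le\rho^g\binom rj\mu^je^{\mu r}.\qquad∎$$

### 3.3 One Level: Proof of Theorem 3

Take $d=1$, $N=\lfloor n/102\rfloor$ and $\rho=2$. If (3) is at least $m$, any network will do. We may thus assume $N\ge2m$ and $\ln(2/\eta)\le m$. Put

$$\mu=\frac{4m}N,\qquad k=\Big\lceil\mu m+\log_2\frac4\eta\Big\rceil,\qquad s=\lfloor\epsilon n\rfloor+k,\qquad j=\big\lceil2e\sqrt{sm\mu}\,\big\rceil+k .$$

For large $C$, the number $j$ is at most (3).

An attempt hides all $m$ samples in a string and scans it from the empty list. After each blame, it replaces the blamed entry by a fresh sample and scans again from the empty list. It gives up at the $k$-th blame. If a scan succeeds, it tries ten random completions and keeps the first network that meets the tolerance $\epsilon$. After forming the string, the attempt never uses the hiding positions.

Let the labels be any function of the inputs, so that the list is $2$-smooth. We bound two bad events.

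The first is that $k$ blames occur. For a string of fresh samples, Lemma 2 and a union bound over the $N^k$ sequences of blamed positions give probability at most $4^{-k}$. Apply Lemma 3 with sets of size zero, taking $\mathcal T=\{\emptyset\}$ on this event and $\mathcal T$ empty otherwise. For the actual string the probability is at most $2^{-k}e^{\mu m/2}\le\eta/4$.

The second is that the network kept makes at least $j$ errors on the given samples. It misclassifies at most $s$ entries of the original string, since fewer than $k$ were replaced. Let $\mathcal T$ consist of the $j$-element subsets of these positions. Lemma 3 bounds the probability by

$$\left(\binom sj\binom mj\mu^je^{\mu m}\right)^{1/2}\le\left(\frac{e\sqrt{sm\mu}}{j}\right)^je^{\mu m/2}\le\frac\eta4 .$$

Now choose, for each set of inputs, the labelling that maximizes the probability of a bad event. By Markov's inequality, this maximum is at most $\frac12$ outside a set of inputs of probability $\eta$. By Lemma 1, all ten completions fail with probability at most $(4/5)^{10}<\frac18$. So for every labelling an attempt succeeds with constant probability. We repeat until a network with fewer than $j$ errors is found. ∎

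### 3.4 Many Levels: Proof of Theorem 2

To avoid all errors, a given sample must be kept even when it is blamed. We move it to a smaller structure of the same kind, whose samples are placed earlier in the list.

#### 3.4.1 The Construction

Let $\lambda=\lceil\log_2(4\rho m)\rceil\ge3$, and let $d$ be the least integer with $\lambda^d\ge m$. Put

$$N=\big\lceil2\rho m\,(192\lambda/\eta)^2\big\rceil,\qquad\text{so that}\qquad \mu=\frac{2\rho m}N\le\Big(\frac\eta{192\lambda}\Big)^2 .$$

Since $1\le d\le\lambda$, condition (2) gives $102\,dN\le n$. For $1\le t\le d$ define

$$r_t=2\lambda^t,\qquad j_t=\lambda^{t-1},\qquad k_t=4\lambda j_t,\qquad g_t=\lfloor(j_t-1)/\lambda\rfloor .$$

A *store of level $t$* holds at most $r_t$ of the given samples and maintains a state containing them. A store of level $0$ holds nothing, and its state is the empty list. A store of level $t\ge1$ works in *epochs*, the first of which starts when it is created.

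1) *Start of an epoch.* Hide all held samples in a new string. Create a new empty store of level $t-1$, called the *assistant*. Then repair.

2) *Repair.* Scan the string from the assistant's state. If the scan succeeds, its final state becomes the store's state and the repair ends. Otherwise call the blame a *hit* if the blamed entry is a hidden sample, and a *miss* if it is not.

 - At the $j_t$-th hit or $k_t$-th miss of the epoch, *abort* and start a new epoch.
 - At any other blame, replace the entry by a fresh sample. On a hit, also insert the removed sample into the assistant. Then scan again.

3) *Insertion of a new sample.* Add it to the held set. If this epoch has already had $g_t$ insertions, start a new epoch. Otherwise insert the sample into the assistant and repair.

An assistant receives at most $j_t-1+g_t<2j_t$ samples. This is within its capacity for $t\ge2$, and it is zero for $t=1$. Every held sample is in the string or held by the assistant. By induction, after each completed operation the state contains all held samples and comes from $t$ successful scans.

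The reduction creates a store of level $d$ holding all $m$ samples. By Lemma 1, a random completion of its state gives a network with no error with probability at least $\frac15$. It remains to bound the time needed to obtain this state.

Fix a level and drop the subscript $t$. Fix the list $S=(z_1,\dots,z_m)$ and the set $R$ of indices held at the start of an epoch. The *tape* of the epoch is all its randomness, including that of its assistant. We use independent parts of the tape for the hiding positions, the stacks of fresh entries, each scan, and the assistant.

The course of the epoch is determined by its tape and by the sequence of inserted samples. That sequence has at most $g$ distinct indices, all outside $R$. Call the tape *bad* if some such sequence leads to an abort. This definition covers insertions that depend on the epoch's earlier outputs.

#### 3.4.2 A Bound on the Misses

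**Lemma 4** *For every $S$ and $R$, the probability that some insertion sequence leads to $k$ misses is at most $\frac14$.*

*Proof.* Record the epoch up to its $k$-th miss as a word. Its letters are "insertion of sample $i$", "hit on sample $i$" and "miss at position $p$". It has $a<2j$ letters of the first two kinds. For given $a$, there are at most $2^{k+a}(2m)^aN^k$ words.

Fix a word, the hiding positions and the assistant's tape. They determine what the assistant receives, and hence the initial state of each scan. (If the assistant fails to return, the word cannot occur.) They also determine which hidden sample or stack entry each scan reads at each position. The $k$ missed entries are distinct, because a blamed entry is replaced.

By Lemma 2, the word occurs with probability at most $(4N)^{-k}$. The total probability is at most

$$2^{-k}\sum_{a<2j}(4m)^a\le2^{-4\lambda j}\,2^{2\lambda j}\le\tfrac14 .\qquad∎$$

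#### 3.4.3 A Bound on the Hits

Let $q_t(S)$ be the maximum, over $|R|\le r$, of the probability that some insertion sequence leads to $j$ hits.

**Lemma 5** *If $S$ is $\rho$-smooth, then $\mathbb E\,q_t(S)\le(\eta/8)^{j}$.*

*Proof.* Let $R=R(S)$ attain the maximum. Fix a sequence of at most $g$ distinct indices, and let $E$ be the corresponding samples. There are at most $(m+1)^g$ such sequences.

Suppose we know the initial string $U$, the samples $E$, and the part of the tape not used to form $U$. To simulate the epoch we need only be told whether each blame is a hit or a miss. Indeed, everything passed to the assistant is an entry of $E$ or a blamed entry of the string.

There are at most $\binom{k+j}j$ answer sequences that end at the $j$-th hit and have fewer than $k$ misses. Simulate each one. If it produces hits at $j$ distinct positions, put that set of positions in $\mathcal T$. If the actual epoch reaches $j$ hits under this insertion sequence, some member of $\mathcal T$ lies in the set $I$ of hiding positions.

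Now apply Lemma 3. The parameters satisfy

$$\binom{k+j}j\le(12\lambda)^j,\qquad\binom rj\le(6\lambda)^j,\qquad e^{\mu r}\le2^j,\qquad(m+1)^g\rho^{g/2}\le2^{\lambda g}\le2^j .$$

Summing (5) over the insertion sequences gives

$$\mathbb E\,q_t(S)\le2^j\,(144\lambda^2\mu)^{j/2}=(24\lambda\sqrt\mu)^j\le(\eta/8)^j.\qquad∎$$

Define $\mathcal G=\{S: q_t(S)\le\frac14\text{ for all }1\le t\le d\}$. This set does not depend on the law of $S$. By Markov's inequality, every $\rho$-smooth list satisfies

$$\Pr(S\notin\mathcal G)\le\sum_t4(\eta/8)^{j_t}\le\eta .$$

This proves (i).

#### 3.4.4 A Bound on the Running Time

Fix $S\in\mathcal G$. The tape of a new epoch is independent of everything before it. By Lemma 4 and the definition of $\mathcal G$, it is bad with conditional probability at most $\frac12$. Summing over successive epochs, the expected number of epochs at any level is at most twice the expected number that do not abort.

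Let $Y_t$ be the total number of epochs at level $t$. The top store receives no insertions, so $\mathbb E\,Y_d\le2$.

Each epoch of level $t\ge2$ creates one assistant and makes fewer than $2j_t$ insertions into it. Apart from the last, each epoch of the assistant that does not abort accounts for $g_{t-1}+1\ge j_{t-1}/\lambda$ of these insertions. So the assistant has at most $1+2\lambda^2$ such epochs, and

$$\mathbb E\,Y_{t-1}\le2(1+2\lambda^2)\,\mathbb E\,Y_t\le\lambda^4\,\mathbb E\,Y_t .$$

Since $\lambda^{d-1}<m$, we obtain $\mathbb E\,Y_t\le2m^4$ for every $t$. An epoch makes at most $k_t+j_t+g_t+1$ scans of its own string, and each scan takes $n^{O(1)}$ steps. The expected total is therefore at most some $T_0=n^{O(1)}$.

Cut off each attempt after $4T_0$ steps, and try one completion if a state has been obtained. Allowing for inaccurate estimates, an attempt succeeds with probability at least $\frac34\cdot\frac15-\frac1{20}=\frac1{10}$. Check the network on the given samples and repeat if necessary. This proves (ii). ∎

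## 4 Discussions

The relationship has two implications for learning and memorization.

1) On random inputs, efficient exact storage of random labels and of all labels reach the same number of samples, up to a factor $O(\ln^3 n)$. Theorem 1 gives one direction, and the other is immediate. For the binary neuron considered by Ji and Psaltis, Kim and Roche (1998) store $\Omega(W)$ random patterns with $W$ weights in polynomial time. Theorem 1 then stores every labelling of $\Omega(W/\ln^3W)$ typical patterns, with no further analysis of their rule.

2) Hardness passes from chosen labels to random ones. Suppose that no efficient algorithm stores all labellings of most sets of $m$ random inputs. Then no efficient rule has $0$-capacity $n$ for any polynomially bounded $n\ge Cm\ln^3m$. The proof of Theorem 2 uses only that a solution can be checked, and that it satisfies each constraint in its list. It therefore applies to constraint satisfaction problems in general.

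Earlier computational work on the Sauer–Shelah lemma concerns approximating the VC-dimension (Mossel and Umans, 2002) and finding a shattered set (Kleinberg et al., 2021). We know of no earlier general reduction that realizes the labellings at nearly linear size. The existence statement behind Theorem 2 is of the kind given by the spread lemma (Alweiss et al., 2021; Frankston et al., 2021), which loses one logarithm and supplies no such algorithm.

Several ingredients are borrowed. Climbing on a conditional probability comes from attacks on coin tossing and from computational concentration of measure (Kalai et al., 2018; Etesami et al., 2020). Those methods alter a typical point, whereas we must preserve prescribed and possibly atypical samples. Lemma 2 follows the resampling argument of Moser and Tardos (2010). Lemma 3 adapts the second moment proof of the spread lemma (Mossel et al., 2022). The rebuilt levels are modelled on Bentley and Saxe (1980) and Goldreich and Ostrovsky (1996).

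We have not obtained exact storage at a constant fraction of the capacity, and the exponent in our running time is large. The third example of Section 2.4 shows that a constant factor cannot follow from smoothness alone. Whether Theorem 1 holds with $n=O(m)$ remains open.
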